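# Trust Regions Save a Power of the Budget for Rare Level Sets of Matérn Fields on High-dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods perform well in high-dimensional level set estimation, but existing guarantees do not separate them from random sampling. We prove a separation for exponentially rare superlevel sets. The function is a Matérn Gaussian process with known hyperparameters and smoothness $\nu>1$ on the unit sphere of $\mathbb R^d$. The threshold is a fixed fraction of its typical maximum, and $d\to\infty$. We find the exact limiting F1-score of the best fixed design, which needs $N=\exp(\Theta(d^{1/\nu}\log d))$ evaluations to reach a given score. One global round followed by one round in a bounded number of trust regions needs only $N^{1-q_-+o(1)}$ evaluations, and every adaptive algorithm needs at least $N^{1-q_+-o(1)}$. The numbers $0<q_-\le q_+<1$ come from the Parisi variational problem of the kernel. They coincide for almost every lengthscale and threshold when $\nu\in\{3/2,5/2\}$, and for every threshold when $\nu>2$ and the lengthscale is long enough. In these cases trust regions attain the optimal exponent among all algorithms. Our results count evaluations, not computation.

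## 1 Introduction

Level set estimation (LSE) asks for the set $\mathcal H=\{x:f(x)\ge h\}$ on which an expensive black-box function reaches a threshold. In failure analysis and screening, $\mathcal H$ is a small part of the domain. The empty set then classifies almost every point correctly, so a useful criterion must measure both precision and recall, as the F1-score does.

Ngo et al. (2026) proposed TRLSE for high-dimensional LSE. It places small trust regions (TRs) with a global Gaussian process (GP) and refines the boundary inside them. With a Matérn kernel, it improves on the F1-score of random sampling in up to 1000 dimensions. Its guarantee is a pointwise error bound outside the TRs, in terms of the maximum information gain. That bound gives no credit to the local samples.

Three questions are therefore open. How many evaluations does a given F1-score require in high dimension? Do TRs need fewer than every fixed design? Could a more elaborate adaptive policy do better still?

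We study these questions for a Matérn prior with $\nu>1$ on the sphere, at thresholds where $\mathcal H$ has measure $e^{-\Theta(d)}$. Our contributions are as follows.

1. We find the limiting F1 learning curve of the best fixed design, and show that uniform random sampling attains it (Theorem 4.3).
2. We show that a two-round TR method attains the same curve with the budget raised to the power $1-q_-$. Here $q_->0$ is the Edwards–Anderson parameter of the spin glass with the same covariance as $f$.
3. We show that no adaptive algorithm achieves a power below $1-q_+$. The main tool is a non-asymptotic inequality for Gaussian scale-mixture kernels, which shows that any design removes high-degree uncertainty only on a limited number of small balls (Theorem 4.1).
4. We prove $q_-=q_+$ for almost all parameters of the Matérn-3/2 and Matérn-5/2 kernels. For $\nu>2$ and long lengthscales we obtain the optimal power explicitly. It takes every value in $(0,1)$ as the threshold varies (Proposition 5.1).

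## 2 Related Works

**Level Set Estimation.** Sampling near the boundary with GP confidence intervals goes back to Bryan et al. (2005), and Gotovos et al. (2013) analyzed it through the information gain. Bachoc et al. (2021) give optimal rates for Hölder functions in fixed dimension. Qing et al. (2026) give information-gain upper bounds for the related task of regression weighted by the function's own Boltzmann distribution.

**High-dimensional LSE.** Ha et al. (2021) use neural surrogates, while Ngo et al. (2026) and Gibson et al. (2026) use TRs. For kernel regression on random inputs, the polynomial approximation barrier describes what can be learned in high dimension (Ghorbani et al., 2021; Donhauser et al., 2021). Theorem 4.1 is a barrier of this kind for arbitrary designs and test measures. For linear problems under Gaussian priors, adaptivity does not help (Wasilkowski and Woźniakowski, 1984). We know of no earlier determination of the exponent gained by adaptivity in high-dimensional LSE.

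**Spherical Spin Glasses.** We use the free energy formula of Crisanti and Sommers (1992), proved by Talagrand (2006) and Chen (2013), and its zero-temperature form (Chen and Sen, 2017). Gibbs measures are known to decompose into pure states carried by spherical bands (Talagrand, 2010; Subag, 2018; Huang and Sellke, 2023). Our Lemma A.6 follows Subag's many-replica argument.

The F1-score depends on the uniform measure on one exact superlevel set, and not on a Gibbs measure; Subag (2026) discusses the analogy between the two. We therefore prove a local density-of-states estimate and a version of the identities of Ghirlanda and Guerra (1998) for such sets. Finer density-of-states results up to the static transition appear in arXiv:2612.49795. The tilting in Lemma A.1 is in the spirit of the measure decompositions of Eldan (2020).

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal X$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\mu$. Fix $\nu>1$, $\ell>0$ and $\sigma\ge0$. Let $f$ be a centered GP with the unit-variance Matérn kernel

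$$K(x,y)=\int e^{-t|x-y|^2/2}\,\pi(dt),\tag{1}$$

where $\pi$ is the law of $\nu/(\ell^2\gamma)$ with $\gamma\sim\mathrm{Gamma}(\nu,1)$. Rescaling the coordinates to unit size turns the lengthscale into $\ell\sqrt d$, the scaling of Hvarfner et al. (2024).

On $\mathcal X$ we have $K(x,y)=\xi(\langle x,y\rangle)$, where

$$\xi(s)=\int e^{t(s-1)}\pi(dt)=\sum_{p\ge0}a_ps^p,\qquad a_p>0,\quad \xi(1)=1,\quad \xi'(1)<\infty .$$

The threshold is $h=u\sqrt d$ for a fixed $u>0$. An algorithm knows these parameters. It evaluates $f$ at $n$ points of $\mathcal X$ with independent $\mathcal N(0,\sigma^2)$ noise, and returns a set $\hat{\mathcal H}$ with score

$$F_1(\hat{\mathcal H})=\frac{2\mu(\hat{\mathcal H}\cap\mathcal H)}{\mu(\hat{\mathcal H})+\mu(\mathcal H)}\qquad(0/0:=0).$$

An *adaptive* algorithm may choose each point using earlier observations. A *fixed design* chooses all points in advance. Both may be randomized.

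### 3.2 Two-round Trust-region Estimation

For $b>0$, split the mixture (1) at $t_b=bd^{1/\nu}$. This gives

$$\sqrt d\,f=M_b+W_b,$$

where the smooth part $M_b$ (scales $t\le t_b$) and the rough part $W_b$ (scales $t>t_b$) are independent GPs. Thus $\mathcal H=\{M_b+W_b\ge du\}$. The lower tail of the Gamma law gives

$$\operatorname{Var}W_b(x)=d\,\pi((t_b,\infty))\longrightarrow v(b):=\frac{(\nu/(\ell^2b))^\nu}{\Gamma(\nu+1)}.\tag{2}$$

We use the following terms.

- A *cap of squared radius* $r<1$ is a set $\{x\in\mathcal X:\langle x,c\rangle\ge\sqrt{1-r}\}$ with center $c\in\mathcal X$.
- Its *parallels* are the spheres $\{x\in\mathcal X:\langle x,c\rangle=\sqrt{1-r'}\}$, of squared radius $r'\le r$.

Such a cap has measure at most $r^{(d-1)/2}$. Every Euclidean ball of squared radius $r$ meets $\mathcal X$ inside such a cap.

> **Algorithm 1.** *Input:* budget $n$, cutoffs $b_1<b_2$, squared radius $r$, number of regions $R$, margin $L$, offset $s_*$.
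>
> 1. **Global round.** Evaluate $f$ at $\lfloor n/2\rfloor$ uniform points. Let $\hat M_1$ be the posterior mean of $M_{b_1}$.
> 2. **Region placement.** Choose $R$ caps of squared radius $r$ whose union $\mathcal U$ covers as much of $\{\hat M_1\ge du-L\}$ as possible.
> 3. **Local round.** In each cap, take parallels at angular spacing $1/d$ with squared radii between $1/\log d$ and $r$. Divide the remaining budget evenly among them, and sample each uniformly. Let $\hat M_2$ be the posterior mean of $M_{b_2}$.
> 4. **Output** $\hat{\mathcal H}=\{x\in\mathcal U:\hat M_2(x)\ge du+s_*\}$.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Where a Design Can Reduce Variance

Our first result applies to every kernel of the form (1), including the squared exponential and rational quadratic kernels. By scaling, it applies on every bounded domain.

**Theorem 4.1 (Localization).** *Let $K$ have the form (1) for a finite measure $\pi$ on $[0,\infty)$. Let $s_n^2(x)$ be the posterior variance after exact or Gaussian-noise evaluations at any $n\ge1$ points of $\mathbb R^d$. For an integer $k\ge1$, $r>0$ and $\delta\in(0,1)$, put*

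$$\tau_k(r)=\int\mathbb P(\mathrm{Poisson}(tr)\ge k)\,\pi(dt),\qquad T=\frac{2k}{r}\Big(\frac{8n}{\delta^2}\Big)^{1/k}.$$

*Then every probability measure $\rho$ on the closed unit ball satisfies*

$$\rho\{x:s_n^2(x)<(1-\delta)\tau_k(r)\}\le 2e^{2T}\sup_{m\in\mathbb R^d}\rho\{x:|x-m|^2\le r\}.$$

The quantity $\tau_k(r)$ is the variance carried by degrees $k$ and higher at squared distance $r$ from a center of expansion. If $T=o(d)$, the set where a design does better weighs no more than $e^{o(d)}$ balls of that size.

### 4.2 Guarantee for the F1-score

#### 4.2.1 Definitions

**Definition 4.2.** $S_{\rm fix}(n)$ and $S_{\rm act}(n)$ are the suprema of $\mathbb E F_1(\hat{\mathcal H})$ over fixed designs and over adaptive algorithms with $n$ evaluations. For $\alpha\in(0,1)$, $N_{\rm fix}(\alpha)$ and $N_{\rm act}(\alpha)$ are the least budgets at which these suprema reach $\alpha$.

For a probability measure $\zeta$ with compact support in $[0,1)$, let $\varphi_\zeta(s)=\int(1-\max(s,a))\,\zeta(da)$. The Crisanti–Sommers functional and the free energy are

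$$\mathcal P(\zeta;\xi)=\frac12\Big(\xi(1)-\int\xi\,d\zeta\Big)+\frac12\int_0^1\Big(\frac1{\varphi_\zeta(s)}-\frac1{1-s}\Big)ds,\qquad \Lambda(\beta)=\min_\zeta\mathcal P(\zeta;\beta^2\xi).$$

Let $u_{\max}=\lim_{\beta\to\infty}\Lambda'(\beta)$. This is the ground state energy, the limit of $\max f/\sqrt d$. For $0<u<u_{\max}$ there is a unique $\beta>0$ with $\Lambda'(\beta)=u$, and a unique minimizer $\zeta$ at this $\beta$, called the Parisi measure (Lemmas A.2 and A.4). Define

$$g(s)=\beta^2\xi(s)-\int_0^s\frac{s-a}{\varphi_\zeta(a)^2}\,da,\qquad q_-=\max\operatorname{supp}\zeta,\qquad q_+=\max\operatorname*{argmax}_{[0,1)}g .\tag{3}$$

Then $0<q_-\le q_+<1$. With $\Phi$ the standard normal distribution function, set

$$\Psi(\lambda)=2\Phi\left(-\frac{\beta}{2\sqrt{\Gamma(\nu+1)}}\Big(\frac{\nu-1}{\ell^2\lambda}\Big)^{\nu/2}\right).$$

This is an increasing bijection from $(0,\infty)$ to $(0,1)$.

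#### 4.2.2 Optimal Learning Curves

**Theorem 4.3.** *In the model of Section 3.1, fix $u\in(0,u_{\max})$ and $\lambda>0$. Let $d\to\infty$ with $\log n=(\lambda+o(1))\,d^{1/\nu}\log d$.*

1. *$S_{\rm fix}(n)\to\Psi(\lambda)$, and uniform random sampling attains this limit.*
2. *For every $\varepsilon>0$, Algorithm 1 has parameters $b_1,b_2,r,R,L,s_*$, independent of $d$, for which $\liminf\mathbb EF_1\ge\Psi\big(\lambda/(1-q_-)\big)-\varepsilon$.*
3. *$\limsup S_{\rm act}(n)\le\Psi\big(\lambda/(1-q_+)\big)$.*

Since the optimal scores are nondecreasing in $n$, we obtain the sample complexities.

**Corollary 4.4.** *In the same model, for fixed $u\in(0,u_{\max})$ and $\alpha\in(0,1)$,*

$$\log N_{\rm fix}(\alpha)=(\Psi^{-1}(\alpha)+o(1))\,d^{1/\nu}\log d,\qquad N_{\rm fix}(\alpha)^{1-q_+-o(1)}\le N_{\rm act}(\alpha)\le N_{\rm fix}(\alpha)^{1-q_-+o(1)} .$$

*If $q_-=q_+=q$, then $N_{\rm act}=N_{\rm fix}^{\,1-q+o(1)}$, and two rounds suffice.*

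**Proof sketch.** Raising the level of $M_b$ by $s$ multiplies the volume of its superlevel set by $e^{-\beta s}$. It follows that an oracle who knows $M_b$ but not $W_b$ scores $2\Phi(-\beta\sqrt{v(b)}/2)$. Learning $M_b$ on a cap of squared radius $r$ costs about as much as learning a polynomial of degree $rt_b$, so the logarithm of the cost is proportional to $br$.

A bounded number of caps with $r>1-q_-$ cover almost all of $\mathcal H$, and the global round finds them. Conversely, every ball with $r<1-q_+$ holds an exponentially small share of $\mathcal H$. By Theorem 4.1, no design can then learn $W_b$ on a noticeable share of $\mathcal H$ once $br$ exceeds what the budget allows.

#### 4.2.3 Practical Considerations

The TRs in part 2 have relative volume close to $(1-q_-)^{d/2}$ on the exponential scale. This has the same form as the empirical rule $0.5^d$ of Ngo et al. (2026), with a base that depends on the threshold. Although they are tiny, these regions contain nearly all of $\mathcal H$, so the accuracy inside them decides the score.

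The limits do not depend on the fixed noise level. Also, the random design in part 1 succeeds even though, with high probability, none of its points lies in $\mathcal H$.

The budgets are superpolynomial, and part 3 shows that this is unavoidable. Our sets are rarer than those in the benchmarks of Ngo et al. We analyze Algorithm 1 rather than TRLSE itself, and we do not bound the cost of computing the regions.

## 5 Cases with Matching Bounds

**Proposition 5.1.**

1. *Let $\nu>2$ and $\ell^2\ge\nu/(\nu-2)$. Then $u_{\max}=\sqrt{\xi'(1)}$. For every $u\in(0,u_{\max})$ we have $q_-=q_+=q$, where*
$$u=\frac{1-\xi(q)}{1-q}\sqrt{\frac q{\xi'(q)}}.$$
*The solution $q$ increases from $0$ to $1$ as $u$ increases from $0$ to $u_{\max}$.*
2. *Let $\nu\in\{3/2,5/2\}$. Then $q_-=q_+$ for Lebesgue-almost every pair $(\ell,u)$ with $\ell>0$ and $0<u<u_{\max}$.*

For example, $\nu=5/2$ and $\ell^2=5$ give the following values.

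| $u/u_{\max}$ (rounded) | 0.49 | 0.70 | 0.86 | 0.95 |
|---|---|---|---|---|
| $\lim\log N_{\rm act}/\log N_{\rm fix}$ | 3/4 | 1/2 | 1/4 | 1/10 |

## 6 Conclusion

For exponentially rare superlevel sets of Matérn fields with $\nu>1$ on the sphere, combining global and local sampling saves a power of the evaluation budget. When $q_-=q_+$, one parameter gives both the size of the regions and the optimal power, and further adaptivity cannot improve that power. The case $q_-<q_+$, the cube, and infinitely smooth kernels remain open. Theorem 4.1 applies to all three.

## References

- F. Bachoc, T. Cesari, S. Gerchinovitz (2021). The sample complexity of level set approximation. *AISTATS*.
- B. Bryan et al. (2005). Active learning for identifying function threshold boundaries. *NIPS*.
- W.-K. Chen (2013). The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.* 18.
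- W.-K. Chen, A. Sen (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350.
- A. Crisanti, H.-J. Sommers (1992). The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B* 87.
- K. Donhauser, M. Wu, F. Yang (2021). How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.
- R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.
- S. Ghirlanda, F. Guerra (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- M. Gibson, C. Tomlin, S. Sastry (2026). ATLAS-AL: Adaptive trust-region for latent adversarial searches via active learning. arXiv:2610.07323.
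- A. Gotovos, N. Casati, G. Hitz, A. Krause (2013). Active learning for level set estimation. *IJCAI*.
- H. Ha, S. Gupta, S. Rana, S. Venkatesh (2021). High dimensional level set estimation with Bayesian neural network. *AAAI*.
- B. Huang, M. Sellke (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
- C. Hvarfner, E. Hellsten, L. Nardi (2024). Vanilla Bayesian optimization performs great in high dimensions. *ICML*.
- Z. Lipton, C. Elkan, B. Narayanaswamy (2014). Optimal thresholding of classifiers to maximize F1 measure. *ECML PKDD*.
- G. Ngo, D. Phan Trong, D. Nguyen, S. Gupta (2026). High-dimensional level set estimation with trust regions and double acquisition functions. arXiv:2602.12391.
- J. Qing, H. Moss, M. Sachs (2026). Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654.
- E. Subag (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
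- E. Subag (2026). Geometry of spherical spin glasses. arXiv:2601.15966.
- M. Talagrand (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134.
- M. Talagrand (2010). Construction of pure states in mean field models for spin glasses. *Probab. Theory Related Fields* 148.
- G. Wasilkowski, H. Woźniakowski (1984). Can adaption help on the average? *Numer. Math.* 44.
- *Zeros, chaos expansion and density of states of mean-field spin glasses up to the static transition.* arXiv:2612.49795.

## Appendix A: Proofs for Theoretical Results

Constants $c,C>0$ may depend on fixed parameters, but not on $d$. "W.h.p." means with probability tending to one. We write $X=o_P(Y)$ if $X/Y\to0$ in probability. We use the standard fact that, after adaptive sampling, a GP posterior is given by the fixed-design formulas at the realized points.

### A.1 Proof of Theorem 4.1

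**Lemma A.1.** *For every probability measure $\rho$ on the closed unit ball and every $T>0$, there is a probability measure $\rho^*\le e^{2T}\rho$, with mean $m$, such that*

$$\int e^{\langle w,x-m\rangle}d\rho^*\le e^{|w|^2/(2T)}\quad\text{for all }w\in\mathbb R^d .$$

*Proof.* Let $m$ maximize $V(z)=\log\int e^{T\langle z,x\rangle}d\rho-T|z|^2/2$, and take $\rho^*\propto e^{T\langle m,x\rangle}\rho$. The equation $\nabla V(m)=0$ says that $m$ is the mean of $\rho^*$. Hence $|m|\le1$ and $\rho^*\le e^{2T}\rho$. The displayed bound is $V(m+w/T)\le V(m)$. ∎

Let $B=\{s_n^2<(1-\delta)\tau_k(r)\}$, and assume $\rho(B)>0$. Apply the lemma to $\rho(\cdot\mid B)$. Write $y=x-m$ and $y'=x'-m$. Then $K=\sum_{j\ge0}K_j$, with positive semidefinite kernels

$$K_j(x,x')=\int e^{-t(|y|^2+|y'|^2)/2}\,\frac{t^j\langle y,y'\rangle^j}{j!}\,\pi(dt).$$

The kernel $\sum_{j\ge k}K_j$ has diagonal $\tau_k(|y|^2)$, which is nondecreasing in $|y|$. For $|y|^2>r$, let $e_x$ be its feature vector at $x$, normalized to unit length. By Cauchy–Schwarz,

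$$|\langle e_x,e_{x'}\rangle|\le\big(|\langle y,y'\rangle|/(|y||y'|)\big)^k .$$

Let $P$ project onto the span of this kernel's feature vectors at the $n$ design points. Revealing the noise and the components $j<k$ can only lower the posterior variance. Hence

$$s_n^2(x)\ge\tau_k(|y|^2)\,(1-|Pe_x|^2).$$

So $|Pe_x|^2>\delta$ whenever $x\in B$ and $|y|^2>r$.

Put $S=\int_{|y|^2>r}e_x\otimes e_x\,d\rho^*$. The sub-Gaussian bound gives $\int\langle w,y\rangle^{2k}d\rho^*\le2\,k!\,(2/T)^k$ for unit vectors $w$. Therefore

$$\|S\|_{\rm HS}^2\le2\Big(\frac{2k}{rT}\Big)^k=\frac{\delta^2}{4n},\qquad \delta\,\rho^*(|y|^2>r)\le\operatorname{tr}(PS)\le\sqrt n\,\|S\|_{\rm HS}\le\frac\delta2 .$$

Thus $\tfrac12\le\rho^*(|y|^2\le r)\le e^{2T}\rho(|y|^2\le r)/\rho(B)$. ∎

### A.2 The Variational Problem

We use two published results; see also Theorems 1.1 and 2.1 of Huang and Sellke (2023). Let $\tilde\xi$ be a polynomial with nonnegative coefficients. Let $H$ be a centered GP on $\mathcal X$ with covariance $d\,\tilde\xi(\langle x,y\rangle)$.

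**(P1)** (Talagrand, 2006; Chen, 2013.) In probability, $d^{-1}\log\int e^Hd\mu\to\inf_\zeta\mathcal P(\zeta;\tilde\xi)$.

**(P2)** (Chen and Sen, 2017.) For every positive, concave, nonincreasing, Lipschitz $\psi$ on $[0,1]$,

$$d^{-1}\max H\le\tfrac12\Big(\tilde\xi'(0)\psi(0)+\int_0^1(\tilde\xi''\psi+1/\psi)\Big)+o_P(1).$$

A constant term in $\tilde\xi$ affects neither statement. By Gaussian concentration, both are equivalent to statements about means. They extend as follows.

Adding an independent field of variance $d\varepsilon$ changes the mean in (P1) by at most $\varepsilon/2$, by Jensen's inequality. It changes $\mathcal P$ by at most the same amount. So (P1) holds for power series that depend on $d$, if their coefficients converge in $\ell^1$.

By the Sudakov–Fernique inequality, the mean in (P2) is monotone in the coefficients $\tilde a_p$, and the degrees above $P$ add at most $(\sum_{p>P}p\tilde a_p)^{1/2}$ to it. So (P2) holds whenever the coefficients of the field are bounded by those of a series $\tilde\xi$ with $\tilde\xi'(1)<\infty$.

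**Lemma A.2.** *For $\beta>0$, $\mathcal P(\cdot\,;\beta^2\xi)$ has a unique minimizer. A measure $\zeta$ is the minimizer if and only if it is supported on the maximizers of the function $g$ built from it in (3). We have $0<q_-\le q_+<1$. The function $\Lambda$ is convex and continuously differentiable, with $\Lambda'(\beta)=\beta(1-\int\xi\,d\zeta)$.*

*Proof.* Choose $\bar q<1$ with $\bar q/(1-\bar q)>\beta^2\xi'(1)$. Move the mass of $\zeta$ above $\bar q$ to $\bar q$, and let $D=\int(a-\bar q)_+\,\zeta(da)$. The first term of $\mathcal P$ rises by at most $\beta^2\xi'(1)D/2$. The function $\varphi_\zeta$ rises by $D$ on $[0,\bar q]$, falls nowhere, and stays below $1-s$. So the second term falls by at least $D\bar q/(2(1-\bar q))$. We may therefore minimize over measures on $[0,\bar q]$, where $\mathcal P$ is continuous and strictly convex.

The derivative of $\mathcal P$ from $\zeta$ toward $\zeta'$ is $\frac12(\int g\,d\zeta-\int g\,d\zeta')$. This gives the characterization. Since $g'(0)=\beta^2a_1>0$ and $g(s)\to-\infty$ as $s\to1$, the bounds on $q_\pm$ follow.

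By (P1), $\Lambda$ is a limit of convex functions. The smooth function $\beta'\mapsto\mathcal P(\zeta;\beta'^2\xi)$ touches it from above at $\beta$. Hence $\Lambda$ is differentiable there, with the stated derivative. ∎

Since $\Lambda'(0+)=0$, the equation $\Lambda'(\beta)=u$ has a solution. Fix one, with its $\zeta$, and write $\varphi=\varphi_\zeta$ and $\zeta_p=\int s^pd\zeta$.

### A.3 Geometry of the Superlevel Sets

Fix $b>0$ and write

$$M=M_b,\qquad A_s=\{x\in\mathcal X:M(x)\ge du+s\},\qquad Z=\mu(A_0).$$

Let $G\propto e^{\beta M}\mu$ be the Gibbs probability measure. Call a random set $E$ *negligible* if $G(E)\le e^{-cd}$ w.h.p. for some $c>0$.

The conclusions that we draw about the sets $A_s$ depend only on the law of $M$ on $\mathcal X$. We may therefore write $M=\sum_pM^{(p)}$, with independent homogeneous Gaussian polynomials $M^{(p)}$ of covariance $d\,a_{p,d}\langle x,y\rangle^p$. Here $a_{p,d}\uparrow a_p$. Put $\xi_d(s)=\sum_pa_{p,d}s^p$.

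**Lemma A.3.** *Let $\varepsilon>0$.*

1. *W.h.p. $|M|\le Cd$ and $|\nabla M|\le Cd$ on $\mathcal X$. For some $\delta>0$, w.h.p. $|\nabla M(x)-\nabla M(y)|\le\varepsilon d$ whenever $|x-y|\le\delta$.*
2. *The sets $\{|M/d-u|>\varepsilon\}$ and, for each $p\ge1$, $\{|M^{(p)}/d-\beta a_p(1-\zeta_p)|>\varepsilon\}$ are negligible.*
3. *$d^{-1}\log Z\to\Lambda(\beta)-\beta u$ in probability. For each $c>0$ there is $c'>0$ such that, w.h.p., every set $E$ with $G(E)\le e^{-cd}$ satisfies $\mu(E\cap A_{-c'd})\le e^{-c'd}Z$.*

*Proof.* (1) Use the stationary extension of $M$ to $\mathbb R^d$. For $0<\alpha<\min(1,\nu-1)$ we have $\int t^{1+\alpha}\pi(dt)<\infty$. By the spectral representation, the process $(x,w)\mapsto\partial_wM(x)/\sqrt d$, with $|w|=1$, has bounded variance and canonical distance at most $C(|x-x'|^\alpha+|w-w'|)$. Its metric entropy at scale $\eta$ is at most $Cd\log(C/\eta)$. Dudley's bound and Gaussian concentration give the claims for $\nabla M$. The same argument bounds $M$.

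(2) By (P1), $d^{-1}\log\int e^{\beta M+\theta M^{(p)}}d\mu$ converges to

$$\inf_{\zeta'}\mathcal P\big(\zeta';\ \beta^2\xi+((\beta+\theta)^2-\beta^2)a_ps^p\big).$$

As in Lemma A.2, this convex function of $\theta$ is differentiable at $0$, with derivative $\beta a_p(1-\zeta_p)$. Apply Chernoff's bound under $G$ with small $\theta$ of each sign. For $M$ itself, use $\Lambda'(\beta)=u$.

(3) The function $I(u)=\sup_{\beta'\ge0}(\beta'u-\Lambda(\beta'))$ is finite and convex, hence continuous, on $(0,u_{\max})$. Markov's inequality gives $d^{-1}\log Z\le-I(u)+o_P(1)$. Apply (2) at a $\beta'$ with $\Lambda'(\beta')=u+\varepsilon$. It gives

$$d^{-1}\log Z\ge-I(u+\varepsilon)-\beta'\varepsilon-o_P(1).$$

Letting $\varepsilon\to0$ proves the limit. Finally, $\mu(E\cap A_{-c'd})\le G(E)\,e^{\beta c'd+o_P(d)}Z$, so $c'=c/(2\beta+2)$ works. ∎

**Lemma A.4 (Local volume law).**

1. *W.h.p., $\mu(A_{-s})\le C_0e^{C_0s}Z$ for all $s\ge0$, where $C_0$ is a constant.*
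2. *For each fixed $s\in\mathbb R$, uniformly over 1-Lipschitz functions $\chi:\mathcal X\to[0,1]$,*
$$\int_{A_s}\chi\,d\mu=e^{-\beta s}\int_{A_0}\chi\,d\mu+o_P(Z).$$

*In particular, the solution $\beta$ of $\Lambda'(\beta)=u$ is unique.*

*Proof.* Write $M^{(1)}(x)=\sqrt{d\,a_{1,d}}\,\langle \mathbf g,x\rangle$ with $\mathbf g$ standard Gaussian. Use the latitude $z=\langle \mathbf g/|\mathbf g|,x\rangle$ and a point of the equator as coordinates. In them, $\mu$ has density proportional to $(1-z^2)^{(d-3)/2}$.

By Lemma A.3(2), $\{|z-z_*|>\varepsilon\}$ is negligible for every $\varepsilon>0$, where $z_*=\beta\sqrt{a_1}(1-\zeta_1)>0$. Also $z_*<1$, because $dG/d\mu\le e^{Cd}$ while $\mu(z\ge1-\varepsilon)\le(2\varepsilon)^{(d-1)/2}$. Put $\kappa=z_*/(1-z_*^2)$.

We claim that $\{|\beta\,\partial_zM/d-\kappa|>\varepsilon\}$ is negligible. Consider the points with $z$ sufficiently close to $z_*$ and $\beta\,\partial_zM/d>\kappa+\varepsilon$. By Lemma A.3(1), for a small fixed $\delta$, the log-density of $G$ has $z$-derivative at least $\varepsilon d/2$ along $[z,z+\delta]$. Translating these points by $\delta$ multiplies their Gibbs mass by at least $e^{\varepsilon\delta d/2}$. So that mass is at most $e^{-\varepsilon\delta d/2}$. For the other sign, translate by $-\delta$. This proves the claim.

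Now fix $s$ and $\eta>0$. Let $s'=s+\eta/(2\beta)$, and translate $z$ by $\beta s'/(\kappa d)$. Outside a negligible set, this injective map does three things:

- it raises $M$ by at least $s$;
- it multiplies $\mu$ by at least $e^{-\beta s-\eta}$;
- it moves points by at most $C/d$.

By Lemma A.3(3), w.h.p., for all $a\ge-cd$ and all $\chi$,

$$\int_{A_{a+s}}\chi\,d\mu\ge e^{-\beta s-\eta}\Big(\int_{A_a}\chi\,d\mu-\frac Cd\mu(A_a)-e^{-cd}Z\Big).\tag{4}$$

Taking $\chi=1$ and $s=\eta=1$ gives $\mu(A_a)\le C(\mu(A_{a+1})+Z)$. Iteration proves (1) for $s\le cd-1$. For larger $s$, use $Z\ge e^{-Cd}$. To prove (2), apply (4) with $(a,s)$ replaced by $(0,s)$ and by $(s,-s)$, and let $\eta\to0$. ∎

**Lemma A.5 (Few caps suffice).** *Let $1-q_-<r<1$, $L\ge0$ and $\varepsilon>0$. There is $R$ such that, for large $d$, with probability at least $1-\varepsilon$, some $R$ caps of squared radius $r$ cover $A_{-L}$ up to measure $\varepsilon Z$.*

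*Proof.* **Step 1: a soft threshold.** Take $C_1>\max(C_0,\beta)$ and

$$\omega(y)=\min(1,e^{C_1y})=\int_{-\infty}^0C_1e^{C_1s}\,\mathbf 1\{y\ge s\}\,ds .$$

Let $\rho\propto\omega(M-du)\mu$ be a probability measure, and let $U=(\log\omega)'(M-du)=C_1\mathbf 1\{M<du\}$. Lemma A.4 and dominated convergence give

$$\int\chi\,\omega(M-du)\,d\mu=\frac{C_1}{C_1-\beta}\int_{A_0}\chi\,d\mu+o_P(Z).$$

Since $\omega'(y)=C_1(\omega(y)-\mathbf 1\{y\ge0\})$ and $U$ is bounded, it follows that

$$\mathbb E\sup_\chi\Big|\int\chi\,(U-\beta)\,d\rho\Big|\to0.\tag{5}$$

Negligible sets have $\rho$-mass $o_P(1)$, by Lemmas A.3(3) and A.4(1). Moreover, w.h.p. $\mu(E\cap A_{-L})\le Ce^{C_1L}Z\rho(E)$ for all $E$. So it suffices to make the expected uncovered $\rho$-mass arbitrarily small.

**Step 2: overlap identities.** Let $x^1,x^2,\dots$ be independent samples from $\rho$, and put $Q_{ij}=\langle x^i,x^j\rangle$. Expectations include both the field and these samples. For a Lipschitz function $\Theta$ of the overlaps of $x^1,\dots,x^J$, Gaussian integration by parts gives

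$$\frac1d\,\mathbb E[\Theta M^{(p)}(x^1)]=a_{p,d}\,\mathbb E\Big[\Theta\Big(\sum_{j\le J}Q_{1j}^pU(x^j)-JQ_{1,J+1}^pU(x^{J+1})\Big)\Big].$$

By (5), each $U$ may be replaced by $\beta$ at a cost $o(1)$. The left side is $\beta a_p(1-\zeta_p)\mathbb E\Theta+o(1)$, by Lemma A.3(2) and the $L^2$-boundedness of $\max|M^{(p)}|/d$. Every $a_p$ is positive, so polynomial approximation gives, for every continuous $\psi$,

$$J\,\mathbb E[\Theta\psi(Q_{1,J+1})]=\mathbb E\Theta\int\psi\,d\zeta+\sum_{j=2}^J\mathbb E[\Theta\psi(Q_{1j})]+o(1).\tag{6}$$

The case $J=1$ shows that $Q_{12}$ converges in law to $\zeta$.

Write $q=q_-$ and fix a small $\delta>0$. Choose a Lipschitz $\psi$ with values in $[0,1]$ that vanishes below $q-\delta$ and has $p_0=\int\psi\,d\zeta>0$. For $\Theta_J=\prod_{j=2}^J(1-\psi(Q_{1j}))$, equation (6) gives

$$\mathbb E\Theta_{J+1}\le(1-p_0/J)\,\mathbb E\Theta_J+o(1).$$

Hence, for some fixed $J$ and all large $d$,

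$$\mathbb P\Big(\max_{2\le j\le J}Q_{1j}>q-\delta\Big)\ge1-\delta.\tag{7}$$

**Step 3: the centers.** Let $\eta=\delta^3/J$. Let $\Pi$ project onto the eigenvectors of $\int xx^\top d\rho$ with eigenvalue at least $\eta$. Its rank is at most $1/\eta$, and $\mathbb E\langle\Pi^\perp x^1,\Pi^\perp x^2\rangle^2\le\eta$. So, with probability at least $1-\delta$, we have $|\langle\Pi^\perp x^1,\Pi^\perp x^j\rangle|\le\delta$ for all $2\le j\le J$.

Partition the unit ball of the range of $\Pi$ into at most $R=R(\eta,\delta)$ cells of diameter at most $\delta/4$. Let $\alpha=\rho(|\Pi x|^2>q+\delta)$. The part of this set that projects into some one cell has mass at least $\alpha/R$. Its barycenter has squared norm at least $q+\delta/2$, and this squared norm is the mean overlap of two samples from that part. Therefore

$$\rho^{\otimes2}(Q_{12}>q+\delta/4)\ge\frac{\delta\alpha^2}{4R^2}.$$

The left side tends to zero in mean, so $\alpha\to0$ in probability.

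Together with (7), these facts show that, with probability at least $1-3\delta$,

$$|\Pi x^1|^2\ge\frac{(q-2\delta)^2}{q+\delta}\ge q-5\delta .$$

Pick one point in each cell. On this event, $x^1$ is within squared distance $1-q+6\delta<r$ of one of these points. Since $\delta$ is arbitrarily small, the lemma follows. ∎

**Lemma A.6 (Smaller balls do not suffice).** *Let $0<r<1-q_+$ and $L\ge0$. For some $c>0$, w.h.p. every ball $B$ of squared radius $r$ satisfies $\mu(B\cap A_{-L})\le e^{-cd}Z$.*

*Proof.* By Lemma A.3(3), it suffices to exclude $G(B)\ge e^{-\theta d}$ for a small $\theta\in(0,1)$. Given such a ball, apply Lemma A.1 to $G(\cdot\mid B)$ with $T=\theta d$. This gives $\rho^*\le e^{3\theta d}G$, with a mean $\bar m$ that satisfies

$$1-|\bar m|^2=\int|x-\bar m|^2d\rho^*\le r .$$

Half of the mass of $\rho^*$ lies within squared distance $2(1-|\bar m|^2)$ of $\bar m$, and $d\rho^*/d\mu\le e^{Cd}$. Hence $|\bar m|^2\le q_1$ for a constant $q_1<1$ independent of $\theta$.

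**Step 1: a free energy gap.** For $q\in[1-r,q_1]$ define

$$\mathcal Q_q(\psi)=\tfrac12\Big(\beta^2\xi'(0)\psi(0)+\int_0^q(\beta^2\xi''\psi+1/\psi)\Big),\qquad\Delta(q)=\xi(1)-\xi(q)-(1-q)\xi'(q).$$

Since $\varphi(s)=1-s$ for $s\ge q$, integration by parts gives

$$\Lambda(\beta)=\mathcal Q_q(\varphi)+\tfrac12\log(1-q)+\tfrac12\beta^2\Delta(q).$$

The function $\psi_\varepsilon(s)=\varphi(s)+\varepsilon(q-\max(s,q_+))$ is positive, concave, nonincreasing and Lipschitz on $[0,q]$. Using $g'(0)=\beta^2\xi'(0)$ and $g''=\beta^2\xi''-\varphi^{-2}$, we get

$$\mathcal Q_q(\psi_\varepsilon)\le\mathcal Q_q(\varphi)+\tfrac\varepsilon2\big(g(q)-g(q_+)\big)+C\varepsilon^2 .$$

By the definition of $q_+$, the difference $g(q)-g(q_+)$ is negative uniformly on $[1-r,q_1]$.

Extend $M$ to the unit ball by its polynomial series. Apply (P2) to $\beta^2\xi(q\,\cdot)$ and $\psi_\varepsilon(q\,\cdot)/q$. We obtain $c_0>0$ such that, for each fixed $q\in[1-r,q_1]$, w.h.p.

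$$\frac\beta d\max_{|m|^2=q}M(m)+\tfrac12\log(1-q)+\tfrac12\beta^2\Delta(q)\le\Lambda(\beta)-c_0.\tag{8}$$

**Step 2: many replicas.** Fix a large $J$ and let $\eta=J^{-2}$. Take an $\eta$-net of the shell $\{1-r\le|m|^2\le q_1\}$ with at most $(C/\eta)^d$ points, lying on a number of spheres that is independent of $d$. For a net point $m$ with $q=|m|^2$, let $S(m)\subset\mathcal X^J$ consist of the tuples with

$$|\langle x^i,m\rangle-q|\le3\eta,\qquad|\langle x^i,x^j\rangle-q|\le3\eta\quad(i\ne j).$$

By the cap bound, $\mu^{\otimes J}(S(m))\le\exp\big(dJ(\tfrac12\log(1-q)+C\eta+o(1))\big)$.

Let $DM$ be the gradient of the polynomial extension, and put

$$Y_m(x)=M(x)-M(m)-\langle DM(m),x-m\rangle .$$

Suppose that $\langle x,m\rangle=\langle x',m\rangle=q$ and $\langle x,x'\rangle=s$. Then the covariance of $Y_m(x)$ and $Y_m(x')$, divided by $d$, is $\xi_d(s)-\xi_d(q)-\xi_d'(q)(s-q)$. In general it is a Lipschitz function of these three inner products, since $\xi'(1)<\infty$ and $q_1<1$. So on $S(m)$,

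$$\operatorname{Var}\sum_iY_m(x^i)\le d\,(J\Delta(q)+C).$$

Markov's inequality and a union bound show that, w.h.p., for all net points,

$$\frac1{dJ}\log\int_{S(m)}e^{\beta\sum_iY_m(x^i)}\,d\mu^{\otimes J}\le\tfrac12\log(1-q)+\tfrac12\beta^2\Delta(q)+\frac{C\log J}J .$$

The Gaussian vector $DM(m)$ has covariance at most $Cd$ times the identity. Hence w.h.p. $|DM(m)|\le Cd\sqrt{\log J}$ on the net. On $S(m)$ we also have $|J^{-1}\sum_i(x^i-m)|\le C/\sqrt J$. Combine these bounds with (8) and (P1). For $J$ large enough, w.h.p.,

$$G^{\otimes J}(S(m))\le e^{-c_0dJ/2}\quad\text{for all net points }m.$$

Finally, take $m$ within $\eta$ of $\bar m$. The sub-Gaussian bound of Lemma A.1 gives $(\rho^*)^{\otimes J}(S(m))\to1$. But this mass is at most $e^{dJ(3\theta-c_0/2)}$. For $\theta<c_0/6$ this is a contradiction. ∎

### A.4 Proof of Theorem 4.3

Put

$$b_0=\frac{\lambda\nu}{\nu-1},\qquad F(b)=2\Phi\big(-\beta\sqrt{v(b)}/2\big).$$

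Then $F(b_0/r)=\Psi(\lambda/r)$. For a fixed $b$, write $W=W_b$, $v=v(b)$ and $v_d=\operatorname{Var}W(x)$. We need three more lemmas.

**Lemma A.7 (Oracle score).** *In probability, $\mu(\mathcal H)/Z\to e^{\beta^2v/2}$ and $F_1(A_{-\beta v/2})\to F(b)$. If $B$ is a random set such that $(M,B)$ is independent of $W$, then $F_1(B)\le F(b)+o_P(1)$.*

*Proof.* Let $p(x)=\mathbb P(x\in\mathcal H\mid M)=\Phi((M(x)-du)/\sqrt{v_d})$. By Lemma A.4(1), w.h.p., for integers $L\ge0$,

$$\int_{\mathcal X\setminus A_{-L}}p\,d\mu\le\sum_{j\ge L}\Phi(-j/\sqrt{v_d})\,\mu(A_{-j-1})\le\varepsilon_LZ,\tag{9}$$

where $\varepsilon_L\to0$ as $L\to\infty$.

At distance at least $\delta$, the correlation of $W$ is at most $e^{-t_b\delta^2/2}$. By the Gaussian maximal correlation inequality, this also bounds the covariance of the indicators of membership in $\mathcal H$. For a small fixed $\delta$, a ball of radius $\delta$ has measure $o_P(Z)$. Hence the variance of $\mu(\mathcal H\cap B\cap A_{-L})$ given $(M,B)$ is $o_P(Z^2)$. With (9), this gives

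$$\mu(\mathcal H\cap B)=\int_Bp\,d\mu+o_P(Z).$$

Let $s_*=-\beta v/2$ and $\theta=F(b)/2$, and let $X$ be standard normal. Lemma A.4 and dominated convergence give

$$\frac1Z\int p\,d\mu\to\mathbb Ee^{-\beta\sqrt vX}=e^{\beta^2v/2},\qquad\frac{\mu(A_{s_*})}Z\to e^{\beta^2v/2},$$

$$\frac1Z\int_{A_{s_*}}p\,d\mu\to\mathbb Ee^{-\beta\max(s_*,\sqrt vX)}=2\theta e^{\beta^2v/2}.$$

These limits prove the first two claims.

For the last claim we threshold $p$ at half the score, as in Lipton et al. (2014). The integral $\int_B(p-\theta)\,d\mu$ is largest for $B=\{p\ge\theta\}$. This set is $A_{s_d}$ with $s_d\to s_*$, so the maximum is $\theta\mu(\mathcal H)+o_P(Z)$. Thus

$$\mu(\mathcal H\cap B)\le\theta\,(\mu(B)+\mu(\mathcal H))+o_P(Z).\qquad∎$$

**Lemma A.8 (Learning on a sphere).** *Let $S$ be $\mathcal X$ or a parallel, with squared radius $r'\ge1/\log d$, and let $k=\lfloor r't_b\rfloor$. Evaluate $f$ at $d^5\binom{d+k}k$ or more independent uniform points of $S$. There is $\varepsilon_d\to0$, independent of $S$, such that for large $d$, with probability at least $1-e^{-d}$, the posterior variance of $M(x)$ is at most $\varepsilon_d$ at every $x\in\mathcal X$ within distance $1/d$ of $S$.*

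*Proof.* View $S$ as a sphere in $\mathbb R^{d'}$ with $d'\in\{d-1,d\}$. If $s$ is the cosine of the angle between two of its points, the kernel at scale $t$ equals $\mathbb Es^N$ with $N\sim\mathrm{Poisson}(tr')$. The Gegenbauer polynomials, normalized by $P_l(1)=1$, satisfy

$$sP_l=\frac{(l+d'-2)P_{l+1}+lP_{l-1}}{2l+d'-2}.$$

These coefficients define a walk on the nonnegative integers. The kernel is therefore $\mathbb EP_Y(s)$, where $Y$ is the position of the walk after $N$ steps from $0$. We have $Y\le N$ and $\mathbb E[N-Y\mid N]\le N^2/(d'-2)$.

Let $\Pi_k$ project onto the spherical harmonics of degree at most $k$ on $S$. For $x\in S$ and $t\sim\pi$,

$$\mathbb E\big(\Pi_kf(x)-M(x)/\sqrt d\big)^2=\mathbb P(t\le t_b,\,Y>k)+\mathbb P(t>t_b,\,Y\le k).\tag{10}$$

Fix a small $\varepsilon>0$ and split the range of $t$.

- The scales with $|t/t_b-1|\le\varepsilon$ or $t>t_b/\varepsilon$ have probability $O(\varepsilon)/d$, by (2).
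- For $t<(1-\varepsilon)t_b$, the Poisson tail bound gives $\mathbb P(Y>k\mid t)\le e^{-ck}=o(1/d)$.
- The remaining scales have probability $O(1/d)$. On them, $\mathbb P(N\le(1+\varepsilon/2)k\mid t)\to0$ and $\mathbb E[N-Y\mid t]=O(k^2/d)=o(k)$. So $\mathbb P(Y\le k\mid t)\to0$ uniformly.

Hence (10) is $o(1/d)$, uniformly in $S$.

Let $\mathcal K$ be the kernel of $\Pi_k$ with respect to the uniform probability measure on $S$. The mean square of $\mathcal K(x,\cdot)$ is the rank of $\Pi_k$, which is at most $\binom{d+k}k$. Take a batch of $n_0=d^3\binom{d+k}k$ observations $(x_i,y_i)$. Then $n_0^{-1}\sum_i\mathcal K(x,x_i)y_i$ estimates $\Pi_kf(x)$ with mean squared error at most $(1+\sigma^2)/d^3$. So the posterior variance of $M(x)$ given one batch has mean at most some $\varepsilon_d'\to0$. It is at most $2\varepsilon'_d$ with probability at least $1/2$.

There are $d^2$ independent batches, and more data only lowers the variance. The failure probability at $x$ is therefore at most $2^{-d^2}$. Take a union bound over a $1/d$-net of $S$ with at most $(3d)^d$ points. The posterior standard deviation of $M$ is $\sqrt{d\,\xi'(1)}$-Lipschitz, which extends the bound to all the required $x$. ∎

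**Lemma A.9 (From variance to sets).** *Let $B$ be determined by the data, and let $\hat M$ be the posterior mean of $M$. Suppose that w.h.p. the posterior variance of $M$ is at most $\varepsilon_d\to0$ on $B$. Then, for each fixed $s$,*

$$\mu\big(B\cap(\{\hat M\ge du+s\}\,\triangle\,A_s)\big)=o_P(Z).$$

*Proof.* Fix $\eta\in(0,1/2)$. For $j\ge1$ let

$$B_j=B\cap\{\hat M\ge du+s-j\},\qquad E_j=B_j\cap\{|M-\hat M|>j\eta\},\qquad p_j=2\Phi(-j\eta/\sqrt{\varepsilon_d}).$$

Apply Markov's inequality conditionally on the data. Since $\sum_j\sqrt{p_j}\to0$, w.h.p. $\mu(E_j)\le\sqrt{p_j}\,\mu(B_j)$ for all $j$. As $B_j\setminus E_j\subset A_{s-2j}$, this gives $\mu(B_j)\le2\mu(A_{s-2j})\le Ce^{Cj}Z$. Hence $\sum_j\mu(E_j)=o_P(Z)$.

A misclassified point of $B$ outside all the $E_j$ must lie in $B_1$ and satisfy $|M-du-s|\le\eta$. By Lemma A.4, such points have measure at most $C\eta Z+o_P(Z)$. Let $\eta\to0$. ∎

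**Upper bounds on the score.** For adaptive algorithms, fix $r<1-q_+$. For fixed designs, fix $r<1$. In either case, fix $b>b_0/r$ and consider any sequence of algorithms.

Let $\mathcal D$ be generated by the whole field $M$, the algorithm's internal randomness and its observations. Given $\mathcal D$, the field $W$ is Gaussian. Write $\hat W$ for its mean and $s_n^2$ for its variance.

Apply Theorem 4.1 to the kernel of $W$ with $k=\lfloor(1-\varepsilon)rt_b\rfloor$, where $\varepsilon>0$ satisfies $(1-\varepsilon)rb>b_0$. Then $\tau_k(r)=v_d-o(1)$. Since $\lambda/b_0=1-1/\nu$, for each fixed $\delta$ we have

$$T=d^{\,1/\nu+\lambda/((1-\varepsilon)rb)+o(1)}=o(d).$$

Let $E=\{s_n^2<(1-\delta)\tau_k(r)\}$. Let $\rho_L$ be uniform on $A_{-L}$, or equal to $\mu$ if that set is null. In both cases $\mathbb E\rho_L(E)\to0$:

- For an adaptive algorithm, Theorem 4.1 holds for the realized design. With Lemma A.6, it gives $\rho_L(E)\le2e^{2T-cd}$ w.h.p.
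- For a fixed design, $E$ is independent of $M$, and the law of $M$ is rotation invariant. So $\mathbb E\rho_L(E)=\mathbb E\mu(E)\le2e^{2T}r^{(d-1)/2}$.

Since $\delta$ is arbitrary,

$$\mathbb E\int(v_d-s_n^2)\,d\rho_L\to0.\tag{11}$$

Given $\mathcal D$ and $W$, draw a centered GP $W'$ whose covariance is the prior covariance of $W$ minus its posterior covariance. Put $W^\circ=W-\hat W+W'$. Given $\mathcal D$, this field has the prior law of $W$, so it is independent of $\mathcal D$. By the law of total variance,

$$\mathbb E[(W(x)-W^\circ(x))^2\mid M]=2\,\mathbb E[v_d-s_n^2(x)\mid M].$$

Let $\mathcal H^\circ=\{M+W^\circ\ge du\}$. The variable $W(x)$ is independent of $M$ and has a bounded density. So for every $\eta>0$,

$$\mathbb E\rho_L(\mathcal H\triangle\mathcal H^\circ)\le C\eta+\frac2{\eta^2}\,\mathbb E\int(v_d-s_n^2)\,d\rho_L .$$

By (11), the left side tends to zero. Applying (9) to both sets and letting $L\to\infty$ gives $\mu(\mathcal H\triangle\mathcal H^\circ)=o_P(Z)$. Replacing $\mathcal H$ by $\mathcal H^\circ$ therefore changes the score by $o_P(1)$.

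The pair $(M,\hat{\mathcal H})$ is independent of $W^\circ$, so Lemma A.7 gives $F_1(\hat{\mathcal H})\le F(b)+o_P(1)$. Scores are bounded, so $\limsup\mathbb EF_1\le F(b)$. Let $b\downarrow b_0/r$, and then let $r\uparrow1-q_+$ or $r\uparrow1$. This proves part 3 and the upper bound in part 1.

**Lower bounds on the score.** For $k\le rt_b$,

$$\log\binom{d+k}k\le\big(br(1-1/\nu)+o(1)\big)\,d^{1/\nu}\log d .$$

So if $br<b_0$, the budget suffices to apply Lemma A.8 on $O(d)$ spheres of squared radius at most $r$.

For part 1, take $b<b_0$, sample $\mathcal X$ uniformly, and output $\{\hat M\ge du-\beta v(b)/2\}$. By Lemmas A.7–A.9, its score tends to $F(b)$. Let $b\uparrow b_0$.

For part 2, take $1-q_-<r<1$, $b_1<b_0<b_2<b_0/r$ and $s_*=-\beta v(b_2)/2$. Let $A_s$ and $Z$ refer to $M_{b_1}$, and put $B^*=\{M_{b_2}\ge du+s_*\}$. By Lemma A.7, $F_1(B^*)\to F(b_2)$. The same lemma shows that $\mu(\mathcal H)/Z$ and $\mu(M_{b_2}\ge du)/Z$ have positive finite limits.

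Fix $\delta>0$. The field $M_{b_2}-M_{b_1}$ is independent of $M_{b_1}$ and has bounded variance. The estimate used in (9) and Markov's inequality give an $L$ such that, for large $d$, $\mu(B^*\setminus A_{-L})\le\delta Z$ with probability at least $1-\delta$. Choose $R$ from Lemma A.5 for this $L$ and accuracy $\delta$.

By Lemmas A.8 and A.9, the set $\{\hat M_1\ge du-L\}$ differs from $A_{-L}$ by $o_P(Z)$. The selected caps cover it at least as well as the caps of Lemma A.5. Hence, with probability at least $1-2\delta-o(1)$,

$$\mu(B^*\setminus\mathcal U)\le3\delta Z .$$

The local round uses at most $2dR$ parallels. By Lemma A.8, w.h.p. the posterior variance of $M_{b_2}$ is $o(1)$ uniformly on $\mathcal U$, except on $R$ caps of squared radius $1/\log d$. Those caps have measure $o_P(Z)$. Lemma A.9 now gives $\mu(\hat{\mathcal H}\triangle B^*)\le4\delta Z$ with probability at least $1-2\delta-o(1)$. Thus

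$$\liminf\mathbb EF_1(\hat{\mathcal H})\ge F(b_2)-C\delta,$$

where $C$ does not depend on $\delta$. Choose $r$ close to $1-q_-$, then $b_2$ close to $b_0/r$, and then $\delta$ small. This proves part 2. ∎

### A.5 Proof of Proposition 5.1

**Part 1.** We have

$$\xi'(1)=\frac{\nu}{\ell^2(\nu-1)},\qquad\xi''(1)=\frac{\nu^2}{\ell^4(\nu-1)(\nu-2)}.$$

So the hypothesis says that $\xi''(1)\le\xi'(1)$. The function $s\xi''(s)-\xi'(s)$ is strictly increasing, hence negative on $(0,1)$. Thus $\xi'(s)/s$ is strictly decreasing.

Given $q\in(0,1)$, put $\beta=(1-q)^{-1}\sqrt{q/\xi'(q)}$ and $\zeta=\delta_q$. Then

$$g'(s)\le\beta^2s\Big(\frac{\xi'(s)}s-\frac{\xi'(q)}q\Big),$$

with equality for $s\le q$. So $q$ is the only maximizer of $g$. By Lemma A.2, $\zeta$ is the Parisi measure, $q_-=q_+=q$, and $u=\beta(1-\xi(q))$. As $q$ increases from $0$ to $1$, $\beta$ increases from $0$ to $\infty$, and $u$ increases from $0$ to $\sqrt{\xi'(1)}$.

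**Part 2.** Put $z=2\sqrt{\nu(1-s)}/\ell$. Then $\xi''(s)$ is proportional to $e^{-z}/z$ for $\nu=3/2$, and to $e^{-z}$ for $\nu=5/2$. The second derivative in $s$ of $y=(\beta^2\xi'')^{-1/2}$ has the sign of $z^2-3$ or of $z-2$, respectively. So for some $s_0\ge0$, $y$ is strictly convex on $[0,s_0]$ and strictly concave on $[s_0,1)$. The function $e=y-\varphi$ has the sign opposite to that of $g''=y^{-2}-\varphi^{-2}$.

Suppose that $q_-<q_+$. We first show that $\zeta$ is a point mass. Both $q_-$ and $q_+$ are interior maximizers of $g$. Also $g$ is not constant between them, because $\varphi$ is affine on $[q_-,1]$ and $y$ is not. Hence $e$ takes the signs $+,-,+$, in this order, on $(q_-,q_+)$.

This forces $s_0>q_-$. Since $\varphi$ is concave, the right derivative of $e$ is nondecreasing up to $s_0$ and nonincreasing afterward. If $\zeta$ had a support point $q_0<q_-$, then $g'(q_0)=g'(q_-)=0$, so $e$ would vanish somewhere in $(q_0,q_-)$. The right derivative of $e$ would then take the signs $+,-,+$, which is impossible. Thus $\zeta=\delta_q$ with $q=q_-$.

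Write $\xi(s)=\vartheta((1-s)/\ell^2)$, where $\vartheta$ depends only on $\nu$, and put $a=(1-q)/\ell^2$. Since $g'(q)=0$, for $0<x<1$ we have

$$g(q+(1-q)x)-g(q)=\beta^2D_a(x)+x+\log(1-x),$$

where

$$D_a(x)=a^2\int_0^x(x-x')\,\vartheta''(a(1-x'))\,dx' .$$

The left side is nonpositive, and it vanishes at the $x$ corresponding to $q_+$. Therefore

$$\beta^2=B(a):=\inf_{0<x<1}\frac{-x-\log(1-x)}{D_a(x)}.$$

By the explicit form of $\vartheta''$, $\log D_a(x)$ is locally Lipschitz in $a>0$, uniformly in $x$. Hence $B$ is positive and locally Lipschitz. The equations $g'(q)=0$ and $u=\beta(1-\xi(q))$ now read

$$\ell^{-2}=a+B(a)\,a^2|\vartheta'(a)|,\qquad u=\sqrt{B(a)}\,(1-\vartheta(a)).$$

All pairs $(\ell,u)$ with $q_-<q_+$ thus lie on one locally Lipschitz curve, which has Lebesgue measure zero. ∎
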